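\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{pr}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\title{A minimax outcome-adaptive estimator of the average treatment effect under positivity of finite order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outcome-adaptive estimators of treatment effects replace the propensity score by the probability of treatment given a summary of the covariates that determines the outcome regression. The hope is that positivity is then needed only for that summary. We determine how much positivity is needed when the summary must be learned. Suppose that the outcome regression is a function of one of $N$ candidate summaries and lies in a class with least squares rate $\delta$. Suppose also that the probability of treatment given any $k\ge2$ of the summaries is at least $\eta$. The propensity score is otherwise arbitrary, and may take only the values zero and one. We prove that the minimax error over such problems has order
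\[
\min\left\{1,\ \sqrt{\frac{1+H/k}{n\eta}}+\frac{\delta^2}{\eta}\right\},\qquad H=\min(\log N,\,n\delta^2).
\]
Positivity given one summary does not identify the effect, two summaries give consistency, and root-$n$ estimation takes about $H$ of them. For an $s$-sparse regression on $p$ covariates, the threshold is positivity given $s^2\log p$ covariates. One estimator attains the rate for all $k$ and $\eta$, and its confidence interval is valid in finite samples without any positivity assumption. The construction also gives a general result on unions of models. If every $k$ of $N$ models share an unbiased linear estimator, with variances controlled by a known quadratic form, then all $N$ can be handled at a variance cost of order $1+(\log N)/k$.
\end{abstract}
{\bf Key words:} causal inference, positivity, prognostic score, collaborative estimation, minimax rate, Helly's theorem

\section{Introduction}

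Most methods for estimating the average treatment effect (ATE) assume that the propensity score (PS) is bounded away from zero and one. This positivity assumption becomes very restrictive as covariates accumulate (D'Amour et al., 2021). It also seems stronger than necessary. If the outcome regression (OR) depends on the covariates through a known summary, such as a prognostic score (Hansen, 2008), then one can adjust for that summary and ignore the other predictors of treatment.

In practice the summary is unknown, and many methods learn it from the outcomes (van der Laan and Gruber, 2010; Shortreed and Ertefaie, 2017). Benkeser, Cai and van der Laan (2019) go furthest. They regress treatment on the fitted OR alone, and derive a root-$n$ expansion when that fit converges faster than $n^{-1/4}$. Their proof uses a smoothness condition on the probability of treatment given \emph{two} regressions, the fitted one and the true one. Their confidence intervals undercover in simulations, and they leave inference as an open problem.

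Later work has broadened this approach. Christgau and Hansen (2024) study adjustment for learned representations. Van der Laan et al.\ (2023) obtain root-$n$ expansions at a fixed distribution, with inference for the original parameter that is locally uniform within an oracle submodel. Clivio et al.\ (2026) show, for Gaussian covariates, that prognostic scores have the best overlap in a family of valid summaries. These results do not say how much positivity is needed for inference that is valid whichever summary is correct.

We answer this question. Say that positivity holds \emph{to order $k$} if it holds given any $k$ of the $N$ candidate summaries. Theorem 1 gives the minimax error for every $k$, with no logarithmic gap. Learning the summary multiplies the variance by a factor of order $1+H/k$, where $H$ is at most $\log N$. The root-$n$ rate therefore survives a complete failure of ordinary positivity. No fixed order of positivity guarantees it, however, even when the OR converges faster than $n^{-1/4}$. Theorem 2 gives a confidence interval that is valid without positivity and whose length adapts to the amount present. Theorem 3 states the underlying principle for general models and parameters.

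\section{Background}

\subsection{Identification of the ATE}

We treat the mean outcome under treatment; the ATE is a difference of two such means. Let $W$ be the covariates, $A\in\{0,1\}$ the treatment, and $Y\in[0,1]$ the potential outcome under treatment, with joint distribution $P_0$. We assume $A\perp Y\mid W$ and observe $n$ independent copies of $O=(W,A,AY)$. The OR is $\bar Q_0(w)=\E(Y\mid W=w)$, and the target is $\psi_0=\E(Y)$. We write $P_0f$ and $P_nf$ for population and sample means, and put $\|f\|_n^2=P_nAf^2$.

Let $r_1(W),\dots,r_N(W)$ be known summaries, with $N\ge2$ and repetitions allowed. They may be subsets of the covariates, features, or candidate ORs. For each $j$, let $\cQ_j$ be a nonempty class of $[0,1]$-valued functions of $r_j(w)$ that is compact in the supremum norm. Put $\cQ=\bigcup_j\cQ_j$. The model $\cM$ consists of all $P_0$ for which
\[
|\bar Q_0(W)-q^\circ(W)|\le n^{-1/2}\quad\text{almost surely, for some }q^\circ\in\cQ .
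\]
The distribution of $(W,A)$ is unrestricted.

Let $\cN(t)$ be the least number of sets of supremum-norm diameter at most $t$ that cover $\cQ$. We say that $\cQ$ has \emph{rate} $\delta\ge n^{-1/2}$ if
\begin{equation}\label{entropy}
\int_0^\delta\sqrt{\log\cN(t)}\,dt\le\sqrt n\,\delta^2 .
\end{equation}
This is the usual condition under which least squares converges at rate $\delta$. It holds for any class with at most $\exp(n\delta^2)$ members. Throughout,
\[
H=\min(\log N,\,n\delta^2)\ge\log2 .
\]

For $S\subset\{1,\dots,N\}$, define the reduced PS
\[
\bar G_S=\pr\{A=1\mid r_j(W),\,j\in S\}.
\]
\emph{Positivity of order $k$ at level $\eta$} is the condition
\begin{equation}\label{pos}
\bar G_S\ge\eta\quad\text{almost surely, whenever }|S|\le k .
\end{equation}
Ordinary positivity implies \eqref{pos} for every $k$, but \eqref{pos} is far weaker. For example, let $W$ be uniform on $\{0,1\}^p$ and let $A$ be the majority vote of its coordinates. The PS is then zero or one. Yet for large $p$, the probability of treatment given any $\sqrt p$ coordinates is bounded away from zero and one.

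Order one does not identify $\psi_0$. For $\eta\le1/4$, let $(W,A)$ equal $((0,0),1)$, $((1,1),1)$ and $((0,1),0)$ with probabilities $\eta$, $\eta$ and $1-2\eta$. Take the two coordinates as summaries. Then \eqref{pos} holds with $k=1$. The cases $Y=W_1$ and $Y=W_2$ produce the same data, and their means differ by $1-2\eta$. Order two does identify $\psi_0$ when $\bar Q_0\in\cQ$, since it gives $\eta P_0(q-q')^2\le P_0A(q-q')^2$ for all $q,q'\in\cQ$.

\subsection{Estimators of the ATE}

Given a regression $q$ and weights $\gamma=(\gamma_1,\dots,\gamma_n)$, the one-step estimator is $\psi_n(q,\gamma)=P_nq+P_nA\gamma(Y-q)$. With $\epsilon=Y-\bar Q_0(W)$, its error is
\begin{equation}\label{decomp}
\psi_n(q,\gamma)-\psi_0=(P_n-P_0)\bar Q_0+P_nA\gamma\epsilon+P_n(1-A\gamma)(q-\bar Q_0).
\end{equation}

Balancing estimators choose one set of weights to control the last term over the whole outcome model (Athey, Imbens and Wager, 2018; Hirshberg and Wager, 2021). A bound on the remaining imbalance can be built into a confidence interval (Armstrong and Koles\'ar, 2021). Under ordinary positivity the inverse PS shows that good weights exist. Under \eqref{pos} it need not be finite.

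A second approach comes from the theory of linear functionals. Affine estimators are nearly minimax over one convex set (Donoho, 1994). For a union of $N$ convex sets, Cai and Low (2004) and Juditsky and Nemirovski (2020) combine estimators designed for pairs of sets. This loses a factor $\log N$ in effective sample size, because the noise of many estimators must be controlled at once.

Our estimator uses pairwise weights that all lie close to one common weight. The noise due to the common weight is then incurred once, and the factor $\log N$ applies only to the small corrections. The existence of such weights follows from \eqref{pos} by the dimension-free Helly theorem of Adiprasito et al.\ (2020). Passing from density relative to a few tests at a time to a single weight function is also the idea of the dense model theorem (Reingold et al., 2008).

\subsection{Uniform inference and minimax error}

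Fix $\alpha\in(0,1/4]$. The \emph{minimax error} of a model is the infimum of those $t$ for which some estimator $\psi_n$ satisfies $\pr(|\psi_n-\psi_0|>t)\le\alpha$ throughout the model. Consider the submodel of $\cM$ in which \eqref{pos} holds. We denote by $\rho(n,N,\delta,k,\eta)$ the supremum of its minimax error over all covariate spaces, all choices of $N$ summaries, and all classes of rate $\delta$. Constants hidden in $\lesssim$ and $\asymp$ depend only on $\alpha$, unless stated otherwise. The letter $C$ denotes universal constants.

\section{Methods}\label{methods}

A \emph{pair} is a set $e=\{j,l\}\subset\{1,\dots,N\}$, with $j=l$ allowed, and we write $\cQ_e=\cQ_j\cup\cQ_l$. Put $z=\log(8/\alpha)$ and $u=z\delta^2$. Let $C_0$ be the universal constant in \eqref{ls} of Appendix B. The estimator is computed as follows:
\begin{enumerate}
\item {\it fit ORs}: for each pair $e$, let $q_e$ minimize $P_nA(Y-q)^2$ over $\cQ_e$;
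\item {\it choose weights}: using only the covariates and treatments, find weights $\gamma$, weights $\gamma^e$ for each pair, and numbers $d,\lambda\ge0$ that minimize
\begin{equation}\label{width}
(1+\|\gamma\|_n)\sqrt{\frac{2z}{n}}+d\sqrt{\frac{2(z+\log N)}{n}}+C_0\lambda u ,
\end{equation}
subject to
\begin{equation}\label{constraints}
\|\gamma^e-\gamma\|_n\le d,\qquad |P_n(1-A\gamma^e)(q-q')|\le\lambda(\|q-q'\|_n^2+u)
\end{equation}
for all pairs $e$ and all $q,q'\in\cQ_e$; denote the minimum by $\Delta_n$;
\item {\it compute pairwise estimates}: put $\psi_{n,e}=\psi_n(q_e,\gamma^e)$;
\item {\it combine}: put $\psi_n^\#=\min_j\max_l\psi_{n,\{j,l\}}$.
\end{enumerate}
Step 2 is a convex program. It is always feasible, and it involves neither $k$ nor $\eta$. We take its solution of least Euclidean norm. Step 4 follows Juditsky and Nemirovski (2020). Its useful property is that, for every $j$,
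\begin{equation}\label{sandwich}
\min_{e\ni j}\psi_{n,e}\le\psi_n^\#\le\max_{e\ni j}\psi_{n,e}.
\end{equation}
The upper bound is immediate, and the lower bound holds because every row of the symmetric array has an entry whose pair contains $j$. Thus the correct summary never has to be selected.

\begin{theorem}\label{main}
For all $n\ge1$, $N\ge2$, $\delta\ge n^{-1/2}$, $k\ge2$ and $0<\eta\le1/4$,
\begin{equation}\label{rate}
\rho(n,N,\delta,k,\eta)\asymp\min\left\{1,\ \frac1{\sqrt{n\eta}}+\sqrt{\frac{H}{kn\eta}}+\frac{\delta^2}{\eta}\right\}.
\end{equation}
The estimator $\psi_n^\#$, computed with $\alpha/2$ in place of $\alpha$ and truncated to $[0,1]$, attains this order for all $k$ and $\eta$ simultaneously. For $k=1$, $\rho\ge1/4$.
\end{theorem}

The proof is in Appendix C. The first and last terms in \eqref{rate} are the familiar standard error and second-order remainder, which also arise under ordinary positivity. The new term is the middle one. For fixed $\eta$, the error is $O(n^{-1/2})$ if and only if
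\[
\delta=O(n^{-1/4})\qquad\text{and}\qquad H=O(k).
\]
Since $H\le\log N$, positivity of order $\log N$ meets the second condition however rich the individual classes $\cQ_j$ are.

\subsection{Confidence intervals}

The value $\Delta_n$ of the program is the half-width of a confidence interval. Its behavior can be described for any distribution, including those whose reduced PSs approach zero. For $B\ge1$, define
\[
V(k,B)=\max_{|S|\le k}P_0\min(1/\bar G_S,B),\qquad b(k,B)=\max_{|S|\le k}P_0(1-B\bar G_S)_+ .
\]
These bound the second moment and the bias of inverse reduced PSs truncated at $B$.

\begin{theorem}\label{ci}
For every $P_0\in\cM$, with no positivity assumption,
\[
\pr(|\psi_n^\#-\psi_0|\le\Delta_n)\ge1-\alpha .
\]
Moreover, with probability at least $1-\alpha$,
\[
\Delta_n\lesssim\inf_{k\ge2,\,B\ge1}\left\{\sqrt{\frac{V(k,B)}{n}\Big(1+\frac Hk\Big)}+B\delta^2+b(k,B)\right\}.
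\]
\end{theorem}

When $k$ is of larger order than $H$, learning the summary contributes nothing to first order beyond the choice of the common weight.

\begin{corollary}\label{expansion}
Let $\eta$ be fixed and let the other quantities vary with $n$, with $\delta=o(n^{-1/4})$ and $H=o(k)$. With step 2 tuned as in Appendix B,
\[
\psi_n^\#-\psi_0=\frac1n\sum_{i=1}^n\big[A_i\gamma_i\{Y_i-\bar Q_0(W_i)\}+\bar Q_0(W_i)-\psi_0\big]+o_{\rm p}(n^{-1/2}),
\]
and $\|\gamma\|_n^2\le\max_{|S|\le k}P_0(1/\bar G_S)+o_{\rm p}(1)$. Both statements hold uniformly over distributions that satisfy \eqref{pos} and have $\bar Q_0\in\cQ$.
\end{corollary}

\noindent\textbf{Remark.} The common weight has a simple population counterpart. Under \eqref{pos}, for $S\subset S'$ with $|S'|\le k$,
\[
P_0A(1/\bar G_{S'}-1/\bar G_S)^2=P_0(1/\bar G_{S'})-P_0(1/\bar G_S).
\]
Start from the empty set and repeatedly add the pair that most increases $P_0(1/\bar G_S)$. This quantity cannot exceed $1/\eta$, so within $k/2$ steps no further pair changes the weights much. One therefore adjusts for the summaries that best predict \emph{treatment}, as in the double selection of Belloni, Chernozhukov and Hansen (2014). The difference is that the selected summaries need not approximate the true PS.

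\subsection{Unions of general models}

The argument is not tied to treatment effects. Let $\cM_1,\dots,\cM_N$ be any models for an observation $O$, and let $\Psi$ be any real parameter on their union.

\begin{theorem}\label{general}
Let $k\ge2$. Suppose that for each nonempty $S$ with $|S|\le k$ there is a known function $\phi_S(O)$ with
\[
|P\phi_S-\Psi(P)|\le b\quad\text{for all }P\in\textstyle\bigcup_{j\in S}\cM_j .
\]
Suppose that a known quadratic form $\|\cdot\|^2$ on the span of these functions bounds the variance under every $P\in\bigcup_j\cM_j$, and that $\|\phi_S\|^2\le V$ for all $S$. If $n\ge8\log(N/\alpha)$, there exist a function $\phi$ with $\|\phi\|^2\le V$ and an estimator $\psi_n$ such that, for every $P\in\bigcup_j\cM_j$, with probability at least $1-\alpha$,
\[
|\psi_n-\Psi(P)-(P_n-P)\phi|\le b+C\sqrt{\frac{V\log(N/\alpha)}{kn}} .
\]
\end{theorem}

For $k=2$ this has the logarithmic penalty of Cai and Low (2004) and Juditsky and Nemirovski (2020). For $k$ of order $\log N$ the penalty is a constant. In this sense, robustness to every $\log N$ of the models implies robustness to all $N$. The theorem applies to affine estimators in the Gaussian shift model, where the variance itself serves as the quadratic form.

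It also applies to treatment effects when the distribution of $(W,A)$ is known. No smoothness or entropy condition on the OR is then needed. The next result shows this, and shows that the factor $1+(\log N)/k$ cannot be improved in general.

\begin{corollary}\label{known}
Suppose that the distribution of $(W,A)$ is known and satisfies \eqref{pos}, with $k\ge2$, $\eta\le1/4$ and $(\log N)^2\le n\eta$. Let $\bar Q_0$ be an arbitrary measurable function of one of the $N$ summaries. The largest minimax error over such problems is of order $[\{1+(\log N)/k\}/(n\eta)]^{1/2}$.
\end{corollary}

\section{Examples}

\subsection{Candidate regressions as summaries}

In the setting of Benkeser, Cai and van der Laan (2019), the summaries are the candidate ORs themselves. For an infinite class, take the members of a finite $n^{-1/2}$-net. The size of the net does not matter, since $H\le n\delta^2$. If positivity holds given any $k$ candidate ORs, Theorem \ref{main} bounds the error by a constant times
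\[
\frac1{\sqrt{n\eta}}+\frac{\delta}{\sqrt{k\eta}}+\frac{\delta^2}{\eta}.
\]
The distributions in Appendix C satisfy \eqref{pos} for these summaries, so the bound, truncated at one, is sharp in the worst case.

For fixed $k$, then, no correction can improve on the rate $\delta$ of the OR. Even when $\delta=n^{-1/3}$ and every reduced PS is known, the minimax error can be of order $n^{-1/3}$. This does not contradict their expansion, which is stated at a fixed distribution under further conditions. It shows that their rate conditions cannot yield a uniform version of it, for their estimator or any other. In such problems, no choice of variance estimator gives a uniformly valid interval whose length is uniformly of order $n^{-1/2}$.

\subsection{Sparse outcome regressions}

Theorem \ref{main} takes the worst case over classes. For sparse linear regression the same rate holds for the class itself. Let $W\in[0,1]^p$, and suppose that $\bar Q_0(W)=\beta_0+\beta^\top W$ almost surely. Assume that all coefficients lie in $[-1,1]$ and that $\beta$ has at most $s\ge1$ nonzero entries.

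\begin{corollary}\label{sparse}
Let $p\ge\max(n,s^3)$, $2s\le m\le p$ and $0<\eta\le1/4$. In the model where the probability of treatment given any $m$ covariates is at least $\eta$, the minimax error is of order
\[
\min\left\{1,\ \frac1{\sqrt{n\eta}}+s\sqrt{\frac{\log p}{mn\eta}}+\frac{s\log p}{n\eta}\right\}.
\]
\end{corollary}

Fix $\eta$ and suppose that $s\log p=O(\sqrt n)$. An analyst who knew the relevant covariates would need positivity given $s$ of them. Without that knowledge, $2s$ suffice for consistency, and order $s^2\log p$ are necessary and sufficient for the root-$n$ rate. No eigenvalue condition on the covariates is involved.

The upper bound does not need linearity. Suppose that $\bar Q_0$ depends on $s$ unknown covariates and lies in a H\"older ball of smoothness $\nu>s/2$, with $s$ and the ball fixed. Then \eqref{entropy} holds with $\delta^2=O\{n^{-2\nu/(2\nu+s)}+(\log p)/n\}$. If $\log p=O(\sqrt n)$, positivity given any $\max(2s,\log p)$ covariates yields intervals of length $O(n^{-1/2})$.

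\section{Discussion}

Learning a summary from the outcomes does relax the positivity assumption, by an amount that can be stated exactly. Positivity is needed given about $H$ candidate summaries jointly. This is more than the one or two that appear in existing analyses, and can be far fewer than all of them.

The results have limits. Apart from Corollary \ref{sparse}, the lower bounds concern the hardest classes of a given complexity, and a particular class may be easier. Coverage depends on the outcome model, since without positivity nothing else identifies the effect. We have not optimized constants or studied numerical performance. Finally, step 2 uses a weight vector for every pair of summaries, so its cost is exponential in $s$ in the sparse example. Whether that rate can be attained in polynomial time is open.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
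\item Adiprasito, K., B\'ar\'any, I., Mustafa, N. H. and Terpai, T. (2020). Theorems of Carath\'eodory, Helly, and Tverberg without dimension. \emph{Discrete Comput. Geom.} 64.
\item Armstrong, T. B. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89.
\item Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80.
\item Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. \emph{Rev. Econ. Stud.} 81.
\item Benkeser, D., Cai, W. and van der Laan, M. J. (2019). A nonparametric super-efficient estimator of the average treatment effect. arXiv:1901.05056.
\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.
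\item Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32.
\item Christgau, A. M. and Hansen, N. R. (2024). Efficient adjustment for complex covariates: gaining efficiency with DOPE. arXiv:2402.12980.
\item Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C. and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.
\item Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45.
\item D'Amour, A., Ding, P., Feller, A., Lei, L. and Sekhon, J. (2021). Overlap in observational studies with high-dimensional covariates. \emph{J. Econometrics} 221.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22.
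\item Hansen, B. B. (2008). The prognostic analogue of the propensity score. \emph{Biometrika} 95.
\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49.
\item Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \emph{Inf. Inference} 9.
\item Reingold, O., Trevisan, L., Tulsiani, M. and Vadhan, S. (2008). Dense subsets of pseudorandom sets. \emph{Proc. 49th IEEE FOCS}.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
\item Shortreed, S. M. and Ertefaie, A. (2017). Outcome-adaptive lasso: variable selection for causal inference. \emph{Biometrics} 73.
\item van der Laan, L., Carone, M., Luedtke, A. and van der Laan, M. (2023). Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544, revised 2026.
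\item van der Laan, M. J. and Gruber, S. (2010). Collaborative double robust targeted maximum likelihood estimation. \emph{Int. J. Biostat.} 6.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{list}

\appendix
\section*{Appendix A. Helly's theorem without dimension}

The following is a form of the theorem of Adiprasito et al.\ (2020). We include its short proof.

\begin{lemma}\label{helly}
Let $(K_e)$ be a finite family of closed convex subsets of a Hilbert space, and let $h\ge1$ be an integer. Suppose that any $h$ or fewer of the sets have a common point of squared norm at most $V$. Then there are a point $x$ and points $x_e\in K_e$ such that
\[
\|x\|^2\le V,\qquad\|x_e-x\|^2\le V/h\quad\text{for all }e .
\]
The point $x$ is zero or belongs to one of the sets. The same holds for compact convex subsets of a finite-dimensional space with a positive semidefinite quadratic form.
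\end{lemma}

\begin{proof}
For an index set $I$ with $1\le|I|\le h$, let $x(I)$ be a point of least norm in $\bigcap_{e\in I}K_e$. Put $x(\emptyset)=0$. If $I\subset I'$, convexity gives $\langle x(I),x(I')-x(I)\rangle\ge0$, and hence
\[
\|x(I')\|^2\ge\|x(I)\|^2+\|x(I')-x(I)\|^2 .
\]
Starting from $I=\emptyset$, add an index $e$ whenever $\|x(I\cup\{e\})-x(I)\|^2>V/h$. After $h$ additions we would have $\|x(I)\|^2>V$, contrary to the hypothesis. The process therefore stops with $|I|<h$. Take $x=x(I)$ and $x_e=x(I\cup\{e\})$.
\end{proof}

\section*{Appendix B. Details for Theorem \ref{ci}}

\subsection*{A deviation bound}

Write $\mathcal F=\{q-q':q,q'\in\cQ\}$, and note that $nu\ge z>2$.

\begin{lemma}\label{dev}
Let $c(O)$ be a fixed function with $|c|\le B$. Each of the following holds for all $f\in\mathcal F$ simultaneously, with probability at least $1-e^{-4nu}$:
\begin{align}
|(P_n-P_0)cf|&\le C\big[\{uP_0(cf)^2\}^{1/2}+Bu\big],\label{dev1}\\
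P_0Af^2&\le C(\|f\|_n^2+u).\label{dev2}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal J(t)=\int_0^t\{\log\cN(x)\}^{1/2}dx$. Since $\mathcal J(t)/t$ is nonincreasing and $u\ge\delta^2$, \eqref{entropy} gives $\mathcal J(\sqrt u)\le\sqrt n\,u$. Hence $\log\cN(\sqrt u)\le nu$, and $\cQ$ contains a $\sqrt u$-net $\cQ'$ with at most $e^{nu}$ members.

Apply Bernstein's inequality, with failure probability $2e^{-8nu}$, to $cf'$ for each difference $f'$ of members of $\cQ'$. This gives \eqref{dev1} for all such $f'$, except with probability $2e^{-6nu}$. Applying it to $Af'^2$, whose variance is at most its mean, gives \eqref{dev2} for all such $f'$ with the same exceptional probability. Every $f\in\mathcal F$ is uniformly within $2\sqrt u$ of some $f'$, so \eqref{dev2} extends to $\mathcal F$.

To extend \eqref{dev1}, let
\[
T=\{q-q':q\in\cQ,\ q'\in\cQ',\ \|q-q'\|_\infty\le\sqrt u\}.
\]
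This set contains zero, has diameter at most $2\sqrt u$, and has covering numbers at most $e^{nu}\cN(t)$. By Hoeffding's inequality, the process $g\mapsto(P_n-P_0)cg$ has sub-Gaussian increments with scale $CB\|g-g'\|_\infty/\sqrt n$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) therefore gives, with probability at least $1-2e^{-x^2}$,
\[
\sup_{g\in T}|(P_n-P_0)cg|\le\frac{CB}{\sqrt n}\left[\int_0^{2\sqrt u}\{nu+\log\cN(t)\}^{1/2}dt+x\sqrt u\right].
\]
For $x^2=6nu$ the right side is at most $CBu$. Finally, $f-f'$ is a difference of two members of $T$, $P_0(cf')^2\le2P_0(cf)^2+8B^2u$, and $4e^{-6nu}\le e^{-4nu}$.
\end{proof}

\subsection*{Proof of coverage}

Let $q^\circ\in\cQ_{j^\circ}$ be as in the definition of $\cM$. Apply Lemma \ref{dev} with $c=A\epsilon$ and $B=1$. Except with probability $2e^{-4nu}\le\alpha/4$, we have $|P_nA\epsilon f|\le C(\sqrt u\,\|f\|_n+u)$ for all $f\in\mathcal F$. For $e\ni j^\circ$ and $f=q_e-q^\circ$, the definition of $q_e$ then gives
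\[
\|f\|_n^2\le2P_nA(Y-q^\circ)f\le C(\sqrt u\,\|f\|_n+u)+2n^{-1/2}\|f\|_n .
\]
Since $n^{-1/2}\le\sqrt u$, there is a universal constant $C_0$ such that, on this event,
\begin{equation}\label{ls}
\|q_e-q^\circ\|_n^2+u\le C_0u\qquad\text{for all }e\ni j^\circ .
\end{equation}

Given all covariates and treatments, the weights are fixed. The $\epsilon_i$ are then independent and centered, and each lies in an interval of length one. There are $N$ pairs containing $j^\circ$. By Hoeffding's inequality, applied conditionally for the last two bounds, each of the following fails with probability at most $\alpha/4$:
\begin{gather*}
|(P_n-P_0)\bar Q_0|\le\sqrt{\frac z{2n}},\qquad|P_nA\gamma\epsilon|\le\|\gamma\|_n\sqrt{\frac z{2n}},\\
\max_{e\ni j^\circ}|P_nA(\gamma^e-\gamma)\epsilon|\le d\sqrt{\frac{z+\log N}{2n}} .
\end{gather*}
For $e\ni j^\circ$, \eqref{decomp} reads
\begin{align}
\psi_{n,e}-\psi_0={}&(P_n-P_0)\bar Q_0+P_nA\gamma\epsilon+P_nA(\gamma^e-\gamma)\epsilon\notag\\
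&+P_n(1-A\gamma^e)(q_e-q^\circ)+P_n(1-A\gamma^e)(q^\circ-\bar Q_0).\label{five}
\end{align}
By \eqref{constraints} and \eqref{ls}, the fourth term is at most $C_0\lambda u$ in absolute value. The fifth is at most $(1+\|\gamma\|_n+d)/\sqrt n$. As $z>2$, the five bounds sum to at most $\Delta_n$. Now apply \eqref{sandwich} with $j=j^\circ$. \qed

\subsection*{Proof of the length bound}

The infimum is positive and nonrandom, so it suffices to treat fixed $k$ and $B$. Write $V=V(k,B)\ge1$ and $b=b(k,B)$. We construct a feasible point of the program.

\emph{Population weights.} Work in the Hilbert space of functions $\omega(W)$ with squared norm $P_0A\omega^2$. For each pair $e$, define the closed convex set
\[
K_e=\{\omega:\ 0\le\omega\le B,\ \ |P_0(1-A\omega)(q-q')|\le b\ \text{ for all }q,q'\in\cQ_e\}.
\]
Let $h=\lfloor k/2\rfloor\ge k/3$. The union $S$ of at most $h$ pairs has $|S|\le k$. Put $\omega_S=\min(1/\bar G_S,B)$. For any function $f$ of the summaries in $S$ with $|f|\le1$,
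\[
|P_0(1-A\omega_S)f|=|P_0(1-B\bar G_S)_+f|\le b .
\]
Thus $\omega_S$ lies in $K_e$ for each of these pairs. Also $P_0A\omega_S^2=P_0\bar G_S\omega_S^2\le P_0\omega_S\le V$. Lemma \ref{helly} gives functions $\omega$ and $\omega_e\in K_e$, all with values in $[0,B]$, such that
\begin{equation}\label{center}
P_0A\omega^2\le V,\qquad P_0A(\omega_e-\omega)^2\le3V/k .
\end{equation}

\emph{Sampling error.} Every $f\in\mathcal F$ is a function of the summaries in some pair $e$. Since $1\le B\bar G_e+(1-B\bar G_e)_+$, we have $P_0f^2\le BP_0Af^2+b$. For any fixed function $\tilde\omega$ with values in $[0,B]$, it follows that
\[
P_0\{(1-A\tilde\omega)f\}^2\le P_0f^2+B^2P_0Af^2\le2B^2P_0Af^2+b .
\]
On the events \eqref{dev1}, with $c=1-A\tilde\omega$, and \eqref{dev2}, we therefore have
\begin{equation}\label{imb}
|(P_n-P_0)(1-A\tilde\omega)f|\le C\{B(\|f\|_n^2+u)+b\}\quad\text{for all }f\in\mathcal F .
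\end{equation}
In addition, for any fixed $g$ with $|g|\le B$, Bernstein's inequality gives
\begin{equation}\label{norm}
\|g\|_n^2\le C(P_0Ag^2+B^2u),
\end{equation}
except with probability $e^{-4nu}$. Take $\gamma_i=\omega(W_i)$. Then \eqref{norm} gives $\|\gamma\|_n^2\le C(V+B^2u)$.

\emph{Case 1: $\log N\le nu$.} Take $\gamma_i^e=\omega_e(W_i)$. There are at most $e^{2nu}$ pairs. Use \eqref{imb} for every $\omega_e$, and \eqref{norm} for $\omega$ and every $\omega_e-\omega$. The total failure probability is at most $4e^{-2nu}\le\alpha$. Because $\omega_e\in K_e$, the constraints \eqref{constraints} hold with
\[
d^2=C(V/k+B^2u),\qquad\lambda=C(B+b/u).
\]
In this case $z+\log N\le\min(2nu,\,3zH)$.

\emph{Case 2: $\log N>nu$.} Take $\gamma^e=\gamma$ for all $e$, and $d=0$. For $f=q-q'$ with $q,q'\in\cQ_e$, the Cauchy--Schwarz inequality, \eqref{center} and \eqref{dev2} give
\[
|P_0(1-A\omega)f|\le b+\sqrt{\frac{3V}{k}P_0Af^2}\le b+C\sqrt{\frac V{ku}}\,(\|f\|_n^2+u).
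\]
By \eqref{imb} for $\omega$, the constraints hold with $\lambda=C[B+b/u+\{V/(ku)\}^{1/2}]$. The total failure probability is at most $3e^{-4nu}\le\alpha$. In this case $u=zH/n$.

In both cases the feasible point satisfies
\begin{equation}\label{small}
d\sqrt{\frac{z+\log N}{n}}+\lambda u\le C\left(\sqrt{\frac{zVH}{kn}}+Bu+b\right).
\end{equation}
The first term of \eqref{width} is at most $C\{(zV/n)^{1/2}+Bu\}$. Since $u=z\delta^2$, the length bound follows. \qed

\subsection*{Proof of Corollary \ref{expansion}}

Let $\alpha=\alpha_n$ tend to zero so slowly that $t_n=(zH/k)^{1/2}+\sqrt n\,u\to0$. In step 2, minimize $\|\gamma\|_n$ subject to \eqref{constraints} and
\[
d(z+\log N)^{1/2}+\sqrt n\,\lambda u\le t_n^{1/2},
\]
using zero weights if this is infeasible. Take $B=1/\eta$, so that $b=0$ and $V=\max_{|S|\le k}P_0(1/\bar G_S)\le1/\eta$. By \eqref{small}, the point constructed above is feasible with probability tending to one. By Chebyshev's inequality it has $\|\omega\|_n^2\le V+o_{\rm p}(1)$, which bounds $\|\gamma\|_n^2$.

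With $q^\circ=\bar Q_0$, the last term of \eqref{five} vanishes. With probability tending to one, the third and fourth terms are at most $C(t_n/n)^{1/2}$ in absolute value for all $e\ni j^\circ$. The first two terms do not depend on $e$, so \eqref{sandwich} gives the expansion. None of these bounds depends on $P_0$. \qed

\section*{Appendix C. Details for Theorem \ref{main}}

The upper bound follows from Theorem \ref{ci} at level $\alpha/2$, because \eqref{pos} gives $V(k,1/\eta)\le1/\eta$ and $b(k,1/\eta)=0$. The claim for $k=1$ follows from the example in Section 2.1. We prove the lower bound in a form that also covers Corollary \ref{sparse}.

\subsection*{A mixture bound}

Let $s,D\ge1$ be integers, and put $\Lambda=\log\{1+D/(2s)\}$. For $J,J'\in\{1,\dots,D\}^s$, let $\kappa(J,J')$ be the number of coordinates in which they agree.

\begin{lemma}\label{mix}
Suppose that a model contains a distribution $P_*$ and distributions $P_J$, $J\in\{1,\dots,D\}^s$. Suppose that the $P_J$ share one value of the target, at distance at least $g$ from its value at $P_*$. Let $\ell_J$ be the likelihood ratio of one observation under $P_J$ relative to $P_*$. If
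\[
P_*(\ell_J\ell_{J'})\le1+\Lambda\kappa(J,J')/n\quad\text{for all }J,J',
\]
then the minimax error is at least $g/2$.
\end{lemma}

\begin{proof}
For independent uniform $J$ and $J'$, $\kappa$ is binomial with parameters $s$ and $1/D$. The chi-squared divergence of the uniform mixture of the $P_J^n$ from $P_*^n$ is therefore at most
\[
\E e^{\Lambda\kappa}-1=\{1+(e^\Lambda-1)/D\}^s-1\le e^{1/2}-1<1 .
\]
The total variation distance is thus less than $1/2$, so the two error probabilities of any test sum to more than $1/2\ge2\alpha$. An estimator with error at most $t<g/2$, with probability at least $1-\alpha$ throughout the model, would give a test that violates this.
\end{proof}

\subsection*{Three families of distributions}

In each family, $Y$ given $(W,A)$ is Bernoulli with mean equal to the stated OR. The first two families have binary covariates $X_{t,j}$, for $t\le s$ and $j\le D$, arranged in $s$ blocks. For each unit an independent block label $T$ is drawn uniformly, and covariates outside block $T$ are zero. We reveal $T$ to the statistician, which can only lower the minimax error. Write
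\[
X_J=\sum_{t=1}^sX_{t,J_t}=X_{T,J_T}\in\{0,1\}.
\]
Family I adapts the sparse mixtures used for linear functionals by Cai and Low (2004), Collier, Comminges and Tsybakov (2017), and Cai and Guo (2017). Family II perturbs the OR and the PS together, as in Robins et al.\ (2009).

\medskip
\noindent\emph{Family I.} Let $m\ge2s$ satisfy $m\Lambda\le n\eta$, and put
\[
\pi=\frac s{2m},\qquad\theta=\frac12\sqrt{\frac{m\Lambda}{n\eta}}\le\frac12 .
\]
Let $\pr(A=1)=2\eta$. Untreated units have all covariates equal to zero. For treated units, the covariates in block $T$ are independent Bernoulli($\pi$). The OR is $1/2$ under $P_*$ and $1/2+\theta(X_J-\pi)$ under $P_J$. The distribution of $(W,A)$ is the same throughout the family.

Fix any $m$ covariates. Among treated units they are all zero with probability at least $1-m\pi/s=1/2$. Given that they are all zero, the probability of treatment is thus at least $\eta/(1-\eta)$. Otherwise it is one. So positivity at level $\eta$ holds given any $m$ covariates.

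Here $\ell_J=1+2\theta A(X_J-\pi)(2Y-1)$. Conditioning on $T$ gives
\[
P_*(\ell_J\ell_{J'})=1+8\eta\theta^2\pi(1-\pi)\kappa/s\le1+\Lambda\kappa/n .
\]
The target is $1/2$ under $P_*$ and $1/2-(1-2\eta)\theta\pi$ under $P_J$. Lemma \ref{mix} applies with
\begin{equation}\label{gI}
g_{\rm I}=\frac{\theta\pi}{2}=\frac s8\sqrt{\frac\Lambda{mn\eta}} .
\end{equation}

\medskip
\noindent\emph{Family II.} Add a covariate $X_0$ that is Bernoulli($\tau$), with $\tau=\min\{1,s\Lambda/(2n\eta)\}$. Units with $X_0=0$ are treated and have all covariates equal to zero. Units with $X_0=1$ are treated with probability $2\eta$. Under $P_*$, their covariates in block $T$ are independent Bernoulli($1/2$) in both arms, and the OR is $X_0/3$. Under $P_J$ we make two changes. Among treated units with $X_0=1$, the covariate $X_{T,J_T}$ is Bernoulli($1/3$). The OR is $X_J$.

Given $T$ and all the covariates, the probability of treatment is at least
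\[
\frac{2\eta/3}{2\eta/3+(1-2\eta)/2}\ge\eta ,
\]
so ordinary positivity holds. Among treated units with $X_0=1$, the outcome is Bernoulli($1/3$) under both $P_*$ and $P_J$. Hence $\ell_J=1+AX_0(2X_J-1)(2Y-1)$, and
\[
P_*(\ell_J\ell_{J'})=1+2\eta\tau\kappa/s\le1+\Lambda\kappa/n .
\]
The targets differ by $\tau(1-2\eta)/6$. Lemma \ref{mix} applies with
\begin{equation}\label{gII}
g_{\rm II}=\frac1{12}\min\left\{1,\frac{s\Lambda}{2n\eta}\right\}.
\end{equation}

\medskip
\noindent\emph{Family III.} Let $W$ be constant and $\pr(A=1)=\eta$. Compare the constant ORs $1/2$ and $1/2+g_{\rm III}$, where
\begin{equation}\label{gIII}
g_{\rm III}=\frac12\min\left\{1,\sqrt{\frac{\log(3/2)}{n\eta}}\right\}.
\end{equation}
The likelihood ratio has second moment $1+4\eta g_{\rm III}^2$, so Lemma \ref{mix} applies with $s=D=1$.

\subsection*{Proof of the lower bound}

Let $M=\lfloor\exp(n\delta^2)\rfloor\ge2$. Then $\log M\asymp n\delta^2$, and every class with at most $M$ members has rate $\delta$. Take $s=1$. Families I and II then use $D+1$ regressions each, and $\Lambda\asymp\log(D+1)$.

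Family III gives $\rho\gtrsim\min\{1,(n\eta)^{-1/2}\}$. In Family II take $D=M-1$, and let every summary be $W$ itself. By \eqref{gII}, $\rho\gtrsim\min(1,\delta^2/\eta)$.

In Family I take $D=\min(N,M)-1$ and $m=k$, so that $\Lambda\asymp H$. Let the summaries be the individual covariates, repeated as necessary. Each candidate OR is a function of one of them, and \eqref{pos} holds. If $k\Lambda\le n\eta$, then \eqref{gI} gives $\rho\gtrsim\{H/(kn\eta)\}^{1/2}$. If $k\Lambda>n\eta$, then
\[
\sqrt{\frac\Lambda{kn\eta}}<\frac\Lambda{n\eta}\lesssim\frac{\delta^2}\eta ,
\]
and Family II already accounts for this term. The largest of the three bounds has the order stated in \eqref{rate}. \qed

\subsection*{Proof of Corollary \ref{sparse}}

For the upper bound, let the summaries be the $N=\binom ps$ sets of $s$ covariates. Let $\cQ_j$ consist of the corresponding linear functions, truncated to $[0,1]$. Partitioning the range of each coefficient gives
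\[
\log\cN(t)\le s\log p+(s+1)\log\{1+2(s+1)/t\}.
\]
As $p\ge\max(n,s)$, condition \eqref{entropy} holds with $\delta^2=Cs(\log p)/n$. Condition \eqref{pos} holds with $k=\lfloor m/s\rfloor\ge2$, and $H/k\le2s^2(\log p)/m$. Apply Theorem \ref{main}.

For the lower bound, take $D=\lfloor(p-1)/s\rfloor\ge p/(4s)$ and set unused covariates to zero. Since $p\ge s^3$, we have $\Lambda\asymp\log p$. The ORs in all three families are linear, with at most $s$ nonzero slopes and with coefficients in $[-1,1]$. The three terms therefore follow from \eqref{gIII}, \eqref{gI} and \eqref{gII}. Family I is unavailable only when $m\Lambda>n\eta$. In that case $s\{\Lambda/(mn\eta)\}^{1/2}<s\Lambda/(n\eta)$, so Family II suffices. \qed

\section*{Appendix D. Details for Theorem \ref{general}}

\subsection*{Proof of Theorem \ref{general}}

For each pair $e$, let $K_e$ be the convex hull of $\{\phi_S:e\subset S,\ |S|\le k\}$. Any $\lfloor k/2\rfloor$ of these compact sets contain a common $\phi_S$. Lemma \ref{helly} gives $\phi$ and $\tilde\phi_e\in K_e$ with $\|\phi\|^2\le V$ and $\|\tilde\phi_e-\phi\|^2\le3V/k$.

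Form $L=\lceil8\log(N/\alpha)\rceil\le n$ disjoint groups of $\lfloor n/L\rfloor$ observations. Let $\mu_e$ be a median of the group means of $\tilde\phi_e-\phi$. Put $\psi_{n,e}=P_n\phi+\mu_e$ and $\psi_n=\min_j\max_l\psi_{n,\{j,l\}}$.

Let $P\in\cM_j$. By Chebyshev's inequality, each group mean is within
\[
t=2\{3V/(k\lfloor n/L\rfloor)\}^{1/2}\le C\{V\log(N/\alpha)/(kn)\}^{1/2}
\]
of $P(\tilde\phi_e-\phi)$ with probability at least $3/4$. By Hoeffding's inequality, $\mu_e$ is within $t$ of that value except with probability $e^{-L/8}\le\alpha/N$. With probability at least $1-\alpha$, this holds for all $N$ pairs containing $j$. For these pairs, convexity gives $|P\tilde\phi_e-\Psi(P)|\le b$. Hence
\[
|\psi_{n,e}-\Psi(P)-(P_n-P)\phi|\le|\mu_e-P(\tilde\phi_e-\phi)|+|P\tilde\phi_e-\Psi(P)|\le t+b .
\]
The same bound holds for $\psi_n$ by \eqref{sandwich}. \qed

\subsection*{Proof of Corollary \ref{known}}

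Let $\cM_j$ be the model in which $\bar Q_0$ is a function of $r_j(W)$. Take $\phi_S=AY/\bar G_S$, which has mean $\psi_0$ under $\cM_j$ whenever $j\in S$. The quadratic form $\|AY\omega(W)\|^2=P_0A\omega^2$ is known and bounds the variance. Theorem \ref{general} thus applies with $b=0$ and $V=1/\eta$. Using it at level $\alpha/2$, together with Chebyshev's inequality for $(P_n-P_0)\phi$, gives the upper bound. If $n<8\log(2N/\alpha)$, then $\log N\le\sqrt n$ forces $n\lesssim1$, and the bound is trivial.

In Families I and III the distribution of $(W,A)$ is fixed, so their lower bounds remain valid when it is known. Family III gives order $(n\eta)^{-1/2}$, since $n\eta\ge(\log2)^2$. This suffices if $k>\log N$. Otherwise use Family I with $s=1$, $D=N-1$ and $m=k$. Then $k\Lambda\le(\log N)^2\le n\eta$, and \eqref{gI} gives order $\{(\log N)/(kn\eta)\}^{1/2}$. \qed

\end{document}
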